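\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\m}{^{[m]}}
\newcommand{\past}{^{[<m]}}
\newcommand{\br}{\mathbf{r}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Optimality of Treating Interference as Noise for Parallel Networks with TIN Optimal Sub-channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Jafar proved that power control and treating interference as noise (TIN), applied separately on each sub-channel, achieves the sum generalized degrees of freedom (GDoF) of a $K$ user parallel Gaussian interference network, provided that every sub-channel satisfies both the TIN optimality condition of Geng et al.\ and an invertibility condition. We give a short proof that uses only Fano's inequality and elementary properties of entropy. It reads a power allocation off an arbitrary code and shows that TIN with this allocation serves every user almost as well as the code does. No cycle bounds, linear programs or binary expansions of Gaussian inputs are needed, and neither is invertibility. Thus, if every sub-channel satisfies the condition of Geng et al., then separate TIN achieves the entire GDoF region, and it achieves the capacity region within a gap that depends only on the numbers of users and sub-channels. Under the corresponding condition in the deterministic model of Avestimehr, Diggavi and Tse, separate TIN achieves the exact sum-capacity and, with time sharing, the capacity region.
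\end{abstract}

\section{Introduction}

The simplest way to operate an interference network is to adjust the transmit powers and let each receiver treat interference as noise (TIN). Geng et al.\ \cite{Geng} found a regime in which nothing more is needed from the perspective of generalized degrees of freedom (GDoF). In this regime each direct link is at least as strong, in dB, as the strongest cross link leaving its transmitter and the strongest cross link entering its receiver put together. We call such networks TIN optimal. The proof in \cite{Geng} eliminates the power variables from the achievable region by means of a potential graph. This leaves one inequality for each cycle of users, and these are matched with the outer bounds of Zhou and Yu \cite{ZhouYu} for cyclic networks.

It is not obvious that this optimality survives when several TIN optimal sub-channels are used in parallel. For general interference networks, joint coding across sub-channels can increase even the degrees of freedom \cite{CJ}. For two users, Shang et al.\ \cite{Shang} gave conditions under which separate TIN achieves the sum-capacity. Closest to the present work is the $K$ user result of Sun and Jafar \cite[Theorem 5]{SJ}: if every sub-channel is TIN optimal and \emph{invertible}, then separate TIN achieves the sum-GDoF. They also proved a sum-capacity counterpart \cite[Theorem 4]{SJ} for the deterministic model of Avestimehr, Diggavi and Tse (ADT) \cite{ADT}.

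Their proof, the only earlier one that we know, first computes what TIN achieves and then proves a matching outer bound. The computation starts from the region of \cite{Geng}. It removes the non-negativity constraints, passes to a dual linear program, and uses the integrality of the matching polytope to obtain an optimal partition of the users into cycles. The outer bound cuts the binary expansion of each real input into four pieces according to this partition. One piece is controlled by a lemma of Bresler and Tse \cite{BT}. Invertibility is the assumption that another piece can be recovered from the interference that it creates.

Our starting point is that one need not know what TIN achieves in order to show that it is optimal. It is enough to turn any given code into a power allocation. Consider the part of a transmitter's signal that is visible to the unintended receivers, and split its entropy over the sub-channels by the chain rule. We interpret the $m$-th term as the transmit power, in dB, on sub-channel $m$. With these powers, the entropy of each received signal is at most what the TIN rate formula assigns to the desired signal. The entropy of the interference is at least what the formula assigns to the strongest interferer. Subtracting the two estimates finishes the proof. The complete Gaussian argument consists of the TIN rate formula in Section \ref{sec:tin} and the outer bound in Section \ref{sec:gproof}.

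The shorter proof also gives more. It does not use invertibility, and it bounds each user's rate individually. Hence TIN optimality of the sub-channels alone implies that separate TIN achieves the whole GDoF region, which was left open in \cite[Section 5.4]{SJ}, and the capacity region within a constant gap. For a single sub-channel, this is also a direct proof of the optimality assertion of \cite{Geng}.

Several ingredients are borrowed. The description of TIN by power exponents is from \cite{Geng}. Our upper bound on the output entropy is the side information estimate used for the ADT model in \cite{SJ}. For the Gaussian model we use it with a noisy copy of the input, as Etkin, Tse and Wang do \cite{ETW}. Defining a power level through a conditional entropy of the code goes back to Bergmans' converse for the Gaussian broadcast channel \cite{Bergmans}. What we add is the chain rule definition of the powers, together with the lower bound on interference entropy that it makes possible.

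\section{System Model, Definitions, and Notation}

There are $K\ge2$ users and $M\ge1$ sub-channels. We write $[K]=\{1,\ldots,K\}$ and $x^+=\max(x,0)$. Logarithms are to base 2. The models are those of \cite{SJ}.

\subsection{Gaussian Model and GDoF Framework}

At time $t$, on sub-channel $m$, Receiver $i$ observes
\begin{equation}
Y_i\m(t)=\sum_{j=1}^K h_{ij}\m X_j\m(t)+Z_i\m(t),\qquad h_{ij}\m=\pm\sqrt{P^{\alpha_{ij}\m}}.
\end{equation}
Here $P>1$, the strength levels $\alpha_{ij}\m\ge0$ and the signs are fixed, and the noise samples are i.i.d.\ $\mathcal N(0,1)$. The users have independent messages. Transmitter $j$ encodes its message into real inputs over $n$ channel uses and all $M$ sub-channels, subject to
\begin{equation}\label{eq:power}
\frac1n\sum_{t=1}^n\sum_{m=1}^M \mathbb E\,|X_j\m(t)|^2\le1 .
\end{equation}
The capacity region $\mathcal C(P)$ is the closure of the set of rate tuples that can be attained with vanishing error probability. The GDoF region $\mathcal D$ consists of the limits, as $P\to\infty$, of $\mathbf R(P)/(\frac12\log P)$ with $\mathbf R(P)\in\mathcal C(P)$. The sum-GDoF $\mathcal D_\Sigma$ is the largest value of $\sum_i d_i$ on $\mathcal D$.

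Let
\begin{equation}
a_j\m=\max_{i:\,i\ne j}\alpha_{ij}\m
\end{equation}
be the level of the strongest cross link leaving Transmitter $j$. Sub-channel $m$ is \emph{TIN optimal} if it satisfies the condition of \cite{Geng}, namely
\begin{equation}\label{eq:cond}
\alpha_{ij}\m\le\alpha_{ii}\m-a_i\m\qquad\text{for all } i\ne j .
\end{equation}

\subsection{ADT Deterministic Model}

In this model the levels are integers $n_{ij}\m\ge0$, the inputs lie in $[0,1)$, and
\begin{equation}
Y_i\m(t)=\bigoplus_{j=1}^K\big\lfloor 2^{n_{ij}\m}X_j\m(t)\big\rfloor ,
\end{equation}
where $\oplus$ is bitwise addition modulo 2. The capacity region is $\mathcal C$ and the sum-capacity is $\mathcal C_\Sigma$. Every definition stated in terms of $\alpha_{ij}\m$, including (\ref{eq:cond}) and (\ref{eq:delta}), applies to this model with $n_{ij}\m$ in its place.

\subsection{Separate TIN}\label{sec:tin}

A \emph{power allocation} is an array $\br=(r_j\m)$ of real numbers $r_j\m\le0$. As in \cite{Geng}, put
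\begin{equation}\label{eq:delta}
u_i\m(\br)=\max_{j:\,j\ne i}\big(\alpha_{ij}\m+r_j\m\big)^+,\qquad
\delta_i\m(\br)=\alpha_{ii}\m+r_i\m-u_i\m(\br).
\end{equation}
These are the level of the interference at Receiver $i$ and the margin by which the desired signal exceeds it.

In the Gaussian model, let Transmitter $j$ use an independent Gaussian codebook of power $P^{r_j\m}/M$ on each sub-channel $m$. This respects (\ref{eq:power}). Treating interference as noise, user $i$ obtains on sub-channel $m$ the rate
\begin{equation}\label{eq:ach}
\frac12\log\Bigg(1+\frac{P^{\alpha_{ii}\m+r_i\m}}{M+\sum_{j\ne i}P^{\alpha_{ij}\m+r_j\m}}\Bigg)
\ \ge\ \frac12\,\delta_i\m(\br)\log P-\frac12\log(K+M-1),
\end{equation}
and hence $\delta_i\m(\br)^+$ GDoF.

In the ADT model, for integer $\br$, let Transmitter $j$ set its $-r_j\m$ leading bits on sub-channel $m$ to zero. Interference then touches only the lowest $u_i\m(\br)$ bits at Receiver $i$, so $\delta_i\m(\br)^+$ desired bits arrive intact.

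Finally, define the compact box
\begin{equation}
\mathcal B=\big\{\br:\ -a_j\m\le r_j\m\le0\ \text{ for all } j,m\big\}.
\end{equation}
Raising an entry $r_j\m<-a_j\m$ to $-a_j\m$ changes no $u_i\m$. Therefore \emph{any power allocation can be moved into $\mathcal B$ without decreasing any $\delta_i\m$.}

\section{Optimality of TIN for Parallel Interference Networks}

\subsection{ADT Deterministic Model}

We begin with the deterministic model, where the comparison between a code and TIN is exact.

\begin{theorem}\label{thm:det}
Consider a $K$ user ADT deterministic interference network with $M$ sub-channels, each of which is TIN optimal. For every $\mathbf R\in\mathcal C$ there is an $\br\in\mathcal B$ such that
\begin{equation}\label{eq:detmain}
R_i\le\sum_{m=1}^M\delta_i\m(\br)\qquad\text{for all } i\in[K].
\end{equation}
Separate TIN achieves the sum-capacity, and separate TIN with time sharing achieves all of $\mathcal C$.
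\end{theorem}

The proof is in Section \ref{sec:dproof}. The sum-capacity assertion is \cite[Theorem 4]{SJ} with its invertibility hypothesis removed. That hypothesis concerns a partition of the users into cycles whose cross links have the largest total strength. It asks that the bits carried by these links be determined by the interference that they create at the $K$ receivers. Here is a network where it fails.

\begin{example}\label{ex}
Let $K=M=3$, and let all direct links have level 2. The cross links of level 1 are $n_{12}^{[1]},n_{23}^{[1]},n_{31}^{[1]}$ on the first sub-channel, $n_{13}^{[2]},n_{21}^{[2]},n_{32}^{[2]}$ on the second, and all six on the third. The others have level 0. Each sub-channel is TIN optimal. The third is not invertible, because the leading bits $b_1,b_2,b_3$ are not determined by $b_2\oplus b_3$, $b_3\oplus b_1$, $b_1\oplus b_2$. Separate TIN with $\br=0$ gives each user one bit per sub-channel, for a total of 9. We check in Section \ref{sec:exproof} that this is the sum-capacity.
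\end{example}

\subsection{GDoF}

Our main result is the Gaussian counterpart of Theorem \ref{thm:det}.

\begin{theorem}\label{thm:gauss}
Consider a $K$ user parallel Gaussian interference network with $M$ sub-channels, each of which is TIN optimal. For every $P>1$ and every $\mathbf R\in\mathcal C(P)$ there is an $\br\in\mathcal B$ such that
\begin{equation}\label{eq:gmain}
R_i\le\frac12\sum_{m=1}^M\delta_i\m(\br)\log P+\frac M2\log(2K^2+2)\qquad\text{for all } i\in[K].
\end{equation}
Separate TIN achieves $\mathcal C(P)$ within $\frac M2\log\big((2K^2+2)(K+M-1)\big)$ bits per user. It achieves the entire GDoF region, and in particular the sum-GDoF. No time sharing is needed.
\end{theorem}

The proof, in Section \ref{sec:gproof}, does not depend on Theorem \ref{thm:det}. The sum-GDoF assertion contains \cite[Theorem 5]{SJ}, which assumes invertibility as well.

\medskip
\noindent{\it Remark: Sun and Jafar exhibit TIN optimal sub-channels for which the tight sum-GDoF bounds of all subsets of users define a strictly larger region than separate TIN achieves \cite[Theorem 10]{SJ}. Theorem \ref{thm:gauss} shows that the smaller region is the true one. Subset sum bounds therefore do not, in general, describe the GDoF region of such networks.}

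\section{Sum-Capacity (Sum-GDoF)}

The optimal sum plays no role in the proofs of the two theorems, but the formula for it in \cite{SJ} is easily recovered from them. Put $w_{ij}\m=\alpha_{ij}\m$ for $i\ne j$ and $w_{ii}\m=0$. Let
\begin{equation}
w_*\m=\max_\pi\sum_{i=1}^K w_{i\pi(i)}\m ,
\end{equation}
where $\pi$ runs over the permutations of $[K]$. Since a permutation is a partition of the users into cycles, $w_*\m$ is the weight of an optimal cyclic partition in the sense of \cite{SJ}.

\begin{corollary}
If every sub-channel is TIN optimal, then in the Gaussian and ADT models, respectively,
\[
\mathcal D_\Sigma=\sum_{m=1}^M\Big(\sum_{i=1}^K\alpha_{ii}\m-w_*\m\Big),\qquad
\mathcal C_\Sigma=\sum_{m=1}^M\Big(\sum_{i=1}^K n_{ii}\m-w_*\m\Big).
\]
\end{corollary}

\begin{proof}
By the theorems and Section \ref{sec:tin}, it suffices to maximize $\sum_i\delta_i(\br)$ on one sub-channel, whose index we omit. We have $u_i(\br)\ge w_{ij}+r_j$ for all $j$, including $j=i$. Summing along an optimal permutation gives $\sum_i\delta_i(\br)\le\sum_i\alpha_{ii}-w_*$.

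For equality we use Egerv\'ary's theorem \cite[Chapter 17]{Schrijver}: for a non-negative square matrix $(w_{ij})$ there are $x_i,y_j\ge0$ with $x_i+y_j\ge w_{ij}$ for all $i,j$ and $\sum_i(x_i+y_i)=w_*$, and they can be taken to be integers if the $w_{ij}$ are. With $r_j=-y_j$ we get $u_i(\br)\le x_i$, so $\sum_i\delta_i(\br)\ge\sum_i\alpha_{ii}-w_*$.
\end{proof}

The use of the dual variables of an assignment problem as power exponents is due to Yi and Caire \cite{YC}.

\section{Proofs}

Fix a code of block length $n$. From now on $X_j\m$ denotes the whole sequence $X_j\m(1),\ldots,X_j\m(n)$. We write $X_j\past=(X_j^{[1]},\ldots,X_j^{[m-1]})$ and $\mathbf X_j=(X_j^{[1]},\ldots,X_j^{[M]})$, and likewise for other signals. The inputs $\mathbf X_1,\ldots,\mathbf X_K$ are independent, but each may be arbitrarily dependent across time and across sub-channels.

Let $\mathbf T_i$ be what remains of $\mathbf Y_i$ when the desired signal is removed. It is independent of $\mathbf X_i$. For a sequence of codes with vanishing error probability, Fano's inequality gives
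\begin{equation}\label{eq:fano}
n(R_i-\epsilon_n)\le I(\mathbf X_i;\mathbf Y_i)=h(\mathbf Y_i)-h(\mathbf T_i),\qquad\epsilon_n\to0,
\end{equation}
with entropy $H$ in place of differential entropy $h$ in the ADT model.

\subsection{Outer Bound for Example \ref{ex}}\label{sec:exproof}

The example shows the idea with little notation. Let $S_j\m$ be the sequence of leading bits of $X_j\m$, so that $\mathbf T_1=(S_2^{[1]},\,S_3^{[2]},\,S_2^{[3]}\oplus S_3^{[3]})$. Apply the chain rule and add conditioning. Since the users are independent,
\[
H(\mathbf T_1)\ge H(S_2^{[1]})+H(S_3^{[2]}\mid S_3^{[1]})+H(S_2^{[3]}\mid S_2^{[1]},S_2^{[2]}).
\]
Now add the three cyclic shifts of this inequality. The terms on the right reassemble by the chain rule, and we get $\sum_iH(\mathbf T_i)\ge\sum_iH(\mathbf S_i)$. The output $\mathbf Y_i$ consists of $\mathbf S_i$ and $3n$ further bits, so $H(\mathbf Y_i)\le H(\mathbf S_i)+3n$. By (\ref{eq:fano}), $R_1+R_2+R_3\le9$.

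\subsection{Proof of Theorem \ref{thm:det}}\label{sec:dproof}

\paragraph{The power allocation.}
Let $S_j\m=\lfloor2^{a_j\m}X_j\m\rfloor$ collect the $a_j\m$ leading bits of each input symbol. These are the only bits that reach unintended receivers. Define $\br\in\mathcal B$ by
\begin{equation}\label{eq:dr}
H(S_j\m\mid S_j\past)=n\big(a_j\m+r_j\m\big).
\end{equation}

\paragraph{The interference.}
Fix $j\ne i$. Since $T_i\past$ is a function of $S_j\past$ and $(\mathbf S_k)_{k\ne j}$,
\begin{align*}
H(T_i\m\mid T_i\past)&\ge H\big(T_i\m\mid S_j\past,(\mathbf S_k)_{k\ne j}\big)\\
&=H\big(\lfloor2^{n_{ij}\m}X_j\m\rfloor\mid S_j\past\big)\ \ge\ n\big(n_{ij}\m+r_j\m\big).
\end{align*}
The equality uses the independence of the users. The last step follows from (\ref{eq:dr}), because only $n(a_j\m-n_{ij}\m)$ bits of $S_j\m$ have been discarded. The left side is also non-negative. Taking the best $j$ for each $m$ and summing over $m$ gives
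\begin{equation}\label{eq:dT}
H(\mathbf T_i)\ge n\sum_m u_i\m(\br).
\end{equation}

\paragraph{The output.}
By (\ref{eq:cond}), interference touches only the lowest $n_{ii}\m-a_i\m$ of the $n_{ii}\m$ bits in each symbol of $Y_i\m$. The other bits form $S_i\m$. By the chain rule and (\ref{eq:dr}),
\begin{equation}\label{eq:dY}
H(\mathbf Y_i)\le H(\mathbf S_i)+n\sum_m\big(n_{ii}\m-a_i\m\big)=n\sum_m\big(n_{ii}\m+r_i\m\big).
\end{equation}

\paragraph{Conclusion.}
Substituting (\ref{eq:dT}) and (\ref{eq:dY}) into (\ref{eq:fano}) gives $R_i-\epsilon_n\le\sum_m\delta_i\m(\br)$ for all $i$. As $\mathcal B$ is compact and each $\delta_i\m$ is continuous, convergent subsequences give (\ref{eq:detmain}) for all achievable tuples and for their limits.

It remains to achieve the right side of (\ref{eq:detmain}) when $\br$ is not integral. Let $\theta$ be uniform on $[0,1)$, and obtain $\br_\theta$ by applying $x\mapsto\lfloor x+\theta\rfloor$ to every entry of $\br$. This map is non-decreasing, fixes 0, commutes with integer shifts, and has mean $x$. Hence $\br_\theta$ is an integer point of $\mathcal B$, and
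\[
u_i\m(\br_\theta)=\lfloor u_i\m(\br)+\theta\rfloor,\qquad \mathbb E\,\delta_i\m(\br_\theta)=\delta_i\m(\br).
\]
Time sharing among the finitely many values of $\br_\theta$ therefore achieves $\mathbf R$. At least one of these values achieves a sum-rate of at least $\sum_iR_i$ on its own. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{sec:gproof}

In place of the leading bits we use a noisy copy of the input,
\begin{equation}
S_j\m=X_j\m+N_j\m,\qquad N_j\m(t)\sim\mathcal N\big(0,\,P^{-a_j\m}/K\big).
\end{equation}
For $i\ne j$, the samples of $h_{ij}\m N_j\m$ have variance at most $1/K$. We can therefore generate the noise at Receiver $i$ as $Z_i\m=\sum_{j\ne i}h_{ij}\m N_j\m+\tilde Z_i\m$, where the zero-mean Gaussian noise $\tilde Z_i\m$ brings the variance up to 1. All samples of the $N$'s and $\tilde Z$'s are independent of each other and of the messages and inputs. This correlates the noises of different receivers, but leaves the channel to each single receiver unchanged, so (\ref{eq:fano}) still holds. Now
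\begin{equation}\label{eq:T}
T_i\m=\sum_{j\ne i}h_{ij}\m X_j\m+Z_i\m=\sum_{j\ne i}h_{ij}\m S_j\m+\tilde Z_i\m .
\end{equation}
Note that $\mathbf S_1,\ldots,\mathbf S_K,\tilde{\mathbf Z}_i$ are independent, and that $\mathbf N_i$ is independent of $(\mathbf X_i,\mathbf T_i)$. The power constraint and the Gaussian noises make all differential entropies below finite.

\paragraph{The power allocation.}
Define $\br$ by
\begin{equation}\label{eq:gr}
h(S_j\m\mid S_j\past)=\frac n2\log\big(4\pi e\,P^{r_j\m}\big).
\end{equation}
A sequence of $n$ real variables with average variance at most $v$ has differential entropy at most $\frac n2\log(2\pi e v)$. The samples of $S_j\m$ have average variance at most 2, so $r_j\m\le0$.

\paragraph{The interference.}
Fix $j\ne i$. By (\ref{eq:T}), $T_i\past$ is a function of $S_j\past$, $(\mathbf S_k)_{k\ne j}$ and $\tilde{\mathbf Z}_i$. The last two are jointly independent of $\mathbf S_j$, so
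\begin{align*}
h(T_i\m\mid T_i\past)&\ge h\big(T_i\m\mid S_j\past,(\mathbf S_k)_{k\ne j},\tilde{\mathbf Z}_i\big)\\
&=h\big(h_{ij}\m S_j\m\mid S_j\past\big)=\frac n2\log\big(4\pi e\,P^{\alpha_{ij}\m+r_j\m}\big).
\end{align*}
Conditioning instead on all inputs and on $Z_i\past$ shows that the left side is also at least $h(Z_i\m)=\frac n2\log(2\pi e)$. Taking the best of these bounds for each $m$ and summing over $m$ gives
\begin{equation}\label{eq:gT}
h(\mathbf T_i)\ge\frac n2\sum_m\log\big(2\pi e\,P^{u_i\m(\br)}\big).
\end{equation}

\paragraph{The output.}
By (\ref{eq:power}) and (\ref{eq:cond}), the samples of $Y_i\m-h_{ii}\m S_i\m=T_i\m-h_{ii}\m N_i\m$ have average variance at most
\[
1+\sum_{j\ne i}P^{\alpha_{ij}\m}+\frac1KP^{\alpha_{ii}\m-a_i\m}\le\Big(K+\frac1K\Big)P^{\alpha_{ii}\m-a_i\m}.
\]
The right side is $(K^2+1)P^{\alpha_{ii}\m}$ times the variance of $N_i\m(t)$. Also, $h(\mathbf S_i\mid\mathbf Y_i)\ge h(\mathbf S_i\mid\mathbf Y_i,\mathbf X_i)=h(\mathbf N_i)$. Therefore
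\begin{align}
h(\mathbf Y_i)&=h(\mathbf S_i)+h(\mathbf Y_i\mid\mathbf S_i)-h(\mathbf S_i\mid\mathbf Y_i)\notag\\
&\le h(\mathbf S_i)+\sum_m\Big[h\big(Y_i\m-h_{ii}\m S_i\m\big)-h\big(N_i\m\big)\Big]\notag\\
&\le h(\mathbf S_i)+\frac n2\sum_m\log\big((K^2+1)P^{\alpha_{ii}\m}\big)\notag\\
&=\frac n2\sum_m\log\big(4\pi e\,(K^2+1)P^{\alpha_{ii}\m+r_i\m}\big),\label{eq:gY}
\end{align}
where the last line is the chain rule for $h(\mathbf S_i)$ together with (\ref{eq:gr}).

\paragraph{Conclusion.}
Substituting (\ref{eq:gT}) and (\ref{eq:gY}) into (\ref{eq:fano}) gives, for all $i$,
\[
R_i-\epsilon_n\le\frac12\sum_m\delta_i\m(\br)\log P+\frac M2\log(2K^2+2).
\]
As noted in Section \ref{sec:tin}, we may move $\br$ into the compact box $\mathcal B$, which depends on neither $n$ nor $P$. Convergent subsequences then give (\ref{eq:gmain}) for all achievable tuples and for their limits. Comparing (\ref{eq:gmain}) with the sum over $m$ of (\ref{eq:ach}) gives the stated gap.

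Finally, let $\mathbf d\in\mathcal D$. Divide (\ref{eq:gmain}) by $\frac12\log P$, and let $P\to\infty$ along a sequence on which the allocations converge to some $\br\in\mathcal B$. We obtain $d_i\le\sum_m\delta_i\m(\br)$ for all $i$. By (\ref{eq:ach}), separate TIN with this single allocation achieves $\mathbf d$. \qed

\section{Discussions}

When every sub-channel is TIN optimal, any code for the parallel network supplies a power allocation with which separate TIN does nearly as well. It is worth seeing why invertibility drops out. In \cite{SJ}, the sum of the interference entropies at the $K$ receivers is bounded below by a joint entropy. That step loses whatever the interference signals have in common, as on the third sub-channel of Example \ref{ex}, and invertibility guarantees that enough is left. Here the receivers are never pooled. The chain rule lets each receiver select a different interferer on each sub-channel, and because all users share one ordering of the sub-channels, the resulting terms are exactly those that define the powers.

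\end{document}
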